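\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gs}{G_{\mathrm{sys}}}
\newcommand{\dat}{{\times}}
\newcommand{\pty}{{-}}

\begin{document}

\title{Systematic DFT Frames:\\ Repeated and Clustered Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,k)$ systematic discrete Fourier transform (DFT) frame with consecutive frequencies can be tight only if $k$ divides $n$. We ask how many eigenvalues of its frame operator can be equal, or nearly equal, and at which values. We show that an eigenvalue of multiplicity above $k/2$ is an integer dividing $n$, and we read its multiplicity off the codeword pattern. Next, suppose that a positive fraction of the eigenvalues of a sequence of such frames converge to one finite number. We prove that this number is algebraic and determine exactly which numbers occur. It is an integer if the fraction exceeds $2/3$. For frames of bounded codeword variance the threshold is $1/2$, which is sharp. The main tool is a periodicity theorem for the eigenspaces of a band-limited ergodic binary pattern.
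\end{abstract}

\section{Introduction}

A frame is {\it tight} when its frame operator has a single eigenvalue, and {\it systematic} when the data samples appear unchanged in the codeword. Vaezi and Labeau \cite{VL12} introduced systematic DFT frames for distributed source coding and showed that an $(n,k)$ code has a tight one exactly when $n/k$ is an integer. For most codes, then, the $k$ eigenvalues cannot all be equal. How many of them can be? And if we only ask that many be close together, where can they accumulate?

Several cases of exact repetition are known. For $n<2k$, one eigenvalue is repeated $2k-n$ times, whatever the pattern \cite[Thm.~4]{VL13}. Perfectly conditioned Vandermonde matrices with unit nodes are characterized in \cite{BF}, and the singular values for van der Corput nodes are found, with their multiplicities, in \cite{CGR}. Hong \cite{Hong} proved that fewer than $2k$ points of the unit circle whose first $k-1$ power sums vanish form a regular polygon. Theorem~\ref{thm:exact} contains Hong's result and the repetition found in \cite{VL13}. It needs only one nonzero eigenvalue whose multiplicity exceeds half the number of nodes.

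Nearly equal eigenvalues need a different method, because they can occur without any large multiplicity. For consecutive data samples the clustering is well understood \cite{Zhu}. We are not aware of earlier work that locates the clusters of arbitrary patterns. Theorem~\ref{thm:cluster} finds all possible locations and shows that heavy clusters sit at integers. Theorem~\ref{thm:none} shows that evenly spaced patterns with an irrational limiting rate, and random patterns with a limiting rate in $(0,1)$, have no cluster beyond the forced one of \cite{VL13}.

Our main tool, Theorem~\ref{thm:periodic}, says that an eigenspace of positive density forces an ergodic pattern to agree with a periodic one wherever the eigenvectors do not all vanish. Its closest relatives are the theorems of Szeg\H{o}, Helson, and Borichev, Sodin and Weiss \cite{BSW}, by which a finitely valued sequence or stationary process with a spectral gap is periodic. We borrow their plan of prediction followed by recurrence. Here, however, the pattern has no gap. A gap appears only after multiplication by unknown eigenvectors, which can be arbitrarily small. For operators of finite range, such eigenspaces are usually studied through finitely supported eigenvectors \cite{KLS}. That approach does not apply to band-limited sequences.

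Section~\ref{sec:def} collects two standard facts, and Section~\ref{sec:frames} describes systematic frames as stationary patterns. Section~\ref{sec:main} proves the structure theorems, which Section~\ref{sec:class} applies to clusters. Section~\ref{sec:con} concludes.

\section{Definitions and Preliminaries}
\label{sec:def}

For distinct {\it nodes} $z_1,\dots,z_p$ on the unit circle, the $p\times k$ Vandermonde matrix is
\begin{equation}
V=(z_s^{\,l})_{1\le s\le p,\ 0\le l<k}.
\label{eq:V}
\end{equation}
Let $\mathcal A$ be the set of all numbers $q/\nu$, where $q$ is a positive integer and $\nu>0$ is an eigenvalue of $VV^H$ for some $V$ whose nodes are $q$th roots of unity and which has at most $q$ columns. The elements of $\mathcal A$ are algebraic.

For $f\in\ell^2(\Z)$ we write $\hat f(\xi)=\sum_tf(t)e^{-2\pi it\xi}$, and $e_t$ denotes a standard basis vector. The shift is $(\sigma f)(t)=f(t+1)$. An entire function {\it has band} $J$, a bounded interval, if it equals $\int_J\varphi(\xi)e^{2\pi iz\xi}d\xi$ with $\varphi$ integrable. Bands add when functions are multiplied. The following is a standard consequence of Jensen's formula.

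\begin{pro}[Density of zeros \cite{Levin}]
\label{pro:zeros}
Let $h\not\equiv0$ have a band of length $\ell$, and let $n_h(r)$ count its zeros in $|z|\le r$ with multiplicity. Then $\liminf_{r\to\infty}n_h(r)/(2r)\le\ell$.
\end{pro}

Consider a probability space with an invertible measure-preserving map. A random closed subspace $H\subseteq\ell^2(\Z)$ is {\it stationary} if this map acts on $H$ as the shift. With $\Pi_H$ the orthogonal projection onto $H$, the {\it density} of $H$ is
\[
d(H)=\EE\|\Pi_He_0\|^2 .
\]
This is the Murray--von Neumann dimension. We include the usual proof of the one property we need.

\begin{pro}[Comparison of densities]
\label{pro:dim}
If $H_1,H_2$ are stationary and $d(H_1)>d(H_2)$, then $H_1\cap H_2^\perp\ne\{0\}$ with positive probability.
\end{pro}

\begin{proof}
Otherwise the partial isometry $U$ in the polar decomposition of $\Pi_{H_2}\Pi_{H_1}$ satisfies $U^HU=\Pi_{H_1}$ and $UU^H\le\Pi_{H_2}$ almost surely. By stationarity, $\EE|U_{t,0}|^2=\EE|U_{0,-t}|^2$. Summing over $t$ gives $d(H_1)\le d(H_2)$.
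\end{proof}

\section{DFT Frames}
\label{sec:frames}

\subsection{Systematic DFT Frames}

Let $1\le k\le n$, and let $G$ be $\sqrt{n/k}$ times a block of $k$ circularly consecutive columns of the unitary inverse DFT matrix of size $n$. A {\it pattern} is a set $S\subseteq\Z_n$ of $k$ data positions. With $G_S$ the corresponding rows of $G$, the systematic frame is $\Gs=GG_S^{-1}$. The real codes of \cite{VL12} carry an extra unitary factor, which cancels in $\Gs$.

Since $G^HG=\frac nkI$, the frame operator is
\[
\Gs^H\Gs=\tfrac nk(G_SG_S^H)^{-1}.
\]
We call its eigenvalues $a_1,\dots,a_k$ the {\it eigenvalues of the frame}. They are at least $1$, because $\Gs$ contains the identity. If $V$ has the nodes $e^{2\pi is/n}$, $s\in S$, and $\nu_r$ are the eigenvalues of $VV^H$, then
\begin{equation}
a_r=\frac n{\nu_r},\qquad \frac1k\sum_{r=1}^k\frac1{a_r}=\frac kn .
\label{eq:trace}
\end{equation}
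In the notation of \cite{VL12}, $a_r=n/(k\lambda_r)$. For uncorrelated data of unit variance, the {\it codeword variance} is $\frac1n\sum_ra_r$.

\subsection{Stationary Patterns}

To compare frames of different sizes, we place them all on $\Z$. For $\beta\in[0,1]$, let $K$ be the projection of $\ell^2(\Z)$ onto the sequences whose transform is supported in $[-\beta/2,\beta/2]$ modulo $1$. We identify $\chi\in\{0,1\}^\Z$ with multiplication by $\chi$ and put
\[
T_\chi=K\chi K .
\]
A shift-invariant probability law $\PP$ for $\chi$ defines a probability measure $\mu$ on $[0,1]$ by
\begin{equation}
\int\varphi\,d\mu=\EE\langle\varphi(T_\chi)e_0,e_0\rangle .
\label{eq:mu}
\end{equation}
Thus $\mu$ is linear in $\PP$, and $\mu(\{\tau\})$ is the density of $\ker(T_\chi-\tau)$. We write $\rho=\EE\chi(0)$. For a periodic sequence $\gamma$, let $\PP_\gamma$ be the uniform law on its shifts.

\begin{lem}
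\label{lem:model}
The following hold.\\
i. The measure $\mu$ is weakly continuous in $(\PP,\beta)$.\\
ii. $\mu((0,1])\le\min\{\rho,\beta\}$.\\
iii. If $\gamma\in\{0,1\}^\Z$ has period $q$, every eigenvalue $\tau>0$ of $T_\gamma$ satisfies $1/\tau\in\mathcal A$.\\
iv. Suppose also that $\beta=l/q$ for an integer $l$, and $\PP=\PP_\gamma$. Let $V$ have $l$ columns and the nodes $e^{2\pi is/q}$ with $\gamma(s)=1$, $0\le s<q$. Then $\mu$ consists of mass $1-\beta$ at $0$ and mass $1/q$ at each of the $l$ eigenvalues of $V^HV/q$.
\end{lem}

\begin{proof}
The contraction $T_\chi$ is strongly continuous in $(\chi,\beta)$. For a polynomial $\varphi$, the quantity averaged in \eqref{eq:mu} is therefore continuous on the compact space $\{0,1\}^\Z\times[0,1]$. This gives (i).

The closure $H$ of $\ran T_\chi$ has density $\mu((0,1])$ and lies in $\ran K$, which has density $\beta$. A vector of $H$ orthogonal to $\ran\chi$ lies in $\ker T_\chi$, so it is zero. Since $d(\ran\chi)=\rho$, Proposition~\ref{pro:dim} gives (ii).

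Now represent $f$ by the vectors $(\hat f(\xi+r/q))_{r\in\Z_q}$, $0\le\xi<1/q$. On each vector, $\gamma$ acts as the circulant matrix with entries $\frac1q\sum_{s\in\Z_q}\gamma(s)e^{2\pi i(r'-r)s/q}$, while $K$ keeps $\lfloor q\beta\rfloor$ or $\lceil q\beta\rceil$ circularly consecutive coordinates. So $T_\gamma$ acts as a matrix $T(\xi)\cong(V^HV/q)\oplus0$, where $V$ has that many columns. This gives (iii). For $\PP_\gamma$, the right side of \eqref{eq:mu} is $\int_0^{1/q}\tr\varphi(T(\xi))\,d\xi$, which gives (iv).
\end{proof}

To an $(n,k)$ systematic frame we attach $\beta=k/n$ and the law $\PP_\gamma$, where $\gamma$ is the indicator of $S+n\Z$. By Lemma~\ref{lem:model}(iv),
\begin{equation}
\mu=\Big(1-\frac kn\Big)\delta_0+\frac1n\sum_{r=1}^k\delta_{1/a_r}.
\label{eq:finite}
\end{equation}

\begin{rem}
\label{rem:repeat}
Repeating a pattern $j$ times gives a $(jn,jk)$ frame with the same law and the same $\beta$. Hence it has the same eigenvalues, each $j$ times as often, and the same codeword variance.
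\end{rem}

\section{Main Results on Repeated Eigenvalues}
\label{sec:main}

\subsection{Finite Frames}

We begin with arbitrary unit nodes. The proof attaches one rational function to a whole eigenspace, as is done for singular Loewner matrices in rational interpolation \cite{AA}.

\begin{thm}
\label{thm:exact}
Let $V$ be as in \eqref{eq:V}. For a regular $N$-gon $Z=\{z:\zeta z^N=1\}$, with $|\zeta|=1$ and $N\ge1$, that contains exactly $u$ of the nodes, put
\[
\Delta(Z)=2u-p-|N-k| .
\]
i. The nullity of $VV^H-NI$ is at least $\Delta(Z)$.\\
ii. If $\nu>0$ is an eigenvalue of $VV^H$ of multiplicity $m>p/2$, then $\nu$ is an integer $N$, and $m=\Delta(Z)$ for some regular $N$-gon $Z$.
\end{thm}

\begin{proof}
For $c\in\mathbb C^p$ define
\[
X_c=\sum_s\frac{c_s}{1-\bar z_sz},\qquad
Y_c=\sum_s\frac{c_s\bar z_s^{\,k}}{1-\bar z_sz}.
\]
Then $f_c=X_c-z^kY_c$ is a polynomial, and $f_c(z_s)=(VV^Hc)_s$.

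(i) Let $P=\prod_{z_s\in Z}(1-\bar z_sz)$. The relation $X_c=Q/P$ identifies the vectors $c$ supported on the nodes in $Z$ with the polynomials $Q$ of degree less than $u$. Let $\mathcal L$ be the space of those $c$ for which
\begin{itemize}
\item[(a)] $z^{N-k}Q$ is a polynomial of degree less than $u$;
\item[(b)] $Q$ vanishes at the $p-u$ nodes outside $Z$.
\end{itemize}
Condition (a) leaves $\max\{0,u-|N-k|\}$ consecutive monomials, so $\dim\mathcal L=\max\{0,\Delta(Z)\}$. Under (a), the functions $\zeta z^{N-k}X_c$ and $Y_c$ have the same partial fractions. Therefore
\begin{equation}
f_c=(1-\zeta z^N)X_c .
\label{eq:fc}
\end{equation}
This gives $f_c(z_s)=Nc_s$ at the nodes in $Z$. By (b), both sides vanish at the other nodes. Thus $\mathcal L\subseteq\ker(VV^H-NI)$.

(ii) Let $E$ be the eigenspace. For $c,c'\in E$,
\[
z^k(X_cY_{c'}-X_{c'}Y_c)=X_{c'}f_c-X_cf_{c'} .
\]
The right side has no pole at $z_s$, because $c'_s\nu c_s-c_s\nu c'_s=0$. So $X_cY_{c'}-X_{c'}Y_c$ has no poles and vanishes at infinity, and hence is zero. Consequently
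\[
B=z^kY_c/X_c=1-f_c/X_c
\]
is the same function for all nonzero $c\in E$.

Call $z_s$ {\it active} if $c_s\ne0$ for some $c\in E$, and let $p_0$ be the number of active nodes. Near an active node, $B=1-\nu(1-\bar z_sz)+O((z-z_s)^2)$. Thus
\begin{equation}
B(z_s)=1,\qquad z_sB'(z_s)=\nu .
\label{eq:hermite}
\end{equation}
Choose a nonzero $c\in E$ that vanishes at $m-1$ active nodes. Then $Y_c/X_c=R_1/R_2$ for polynomials of degree at most $p_0-m$, and
\[
\frac{zB'}B-\nu=\frac{(k-\nu)R_1R_2+z(R_1'R_2-R_1R_2')}{R_1R_2}.
\]
The numerator has degree at most $2(p_0-m)<p_0$, but by \eqref{eq:hermite} the function has $p_0$ zeros. Hence $zB'=\nu B$. Since $B$ is rational, $\nu$ is an integer $N$ and $B=\zeta z^N$.

By \eqref{eq:hermite}, $|\zeta|=1$ and all active nodes lie in $Z=\{\zeta z^N=1\}$. For $c\in E$, the identity $Y_c=\zeta z^{N-k}X_c$ gives (a). At a node outside $Z$ we have $f_c(z_s)=\nu c_s=0$, so \eqref{eq:fc} gives (b). Thus $E=\mathcal L$.
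\end{proof}

Hong's result is the case $V^HV=pI$ with $p<2k$. There $m=k$ and $N=p$, and $m=\Delta(Z)$ reduces to $u=p$.

\begin{cor}
\label{cor:exact}
Suppose an $(n,k)$ systematic DFT frame has an eigenvalue $a$ of multiplicity $m>k/2$. Then $a$ is an integer dividing $n$. With $N=n/a$,
\[
m=2u-k-|N-k|\le\min\{2k-N,\ 3N-2k\},
\]
where $u$ is the largest number of data positions in one residue class modulo $a$. Conversely, for every divisor $N$ of $n$ for which this upper bound exceeds $k/2$, some pattern attains it.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:exact}(ii) with $p=k$. The polygon $Z$ contains $(m+k+|N-k|)/2>N/2$ nodes. The $n$th roots of unity in $Z$ form a coset of a group of order $\gcd(N,n)$. So $N$ divides $n$, and $Z$ corresponds to a residue class modulo $n/N$. By Theorem~\ref{thm:exact}(i), no other class holds more data positions. Finally $u\le\min\{k,N\}$, and a pattern can be chosen with equality.
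\end{proof}

\begin{rem}
\label{rem:sharp}
The threshold $k/2$ is sharp. The $(5,2)$ frame with $S=\{0,1\}$ has the irrational eigenvalues $5/(2\pm2\cos\frac\pi5)$. By Remark~\ref{rem:repeat}, each has multiplicity $k/2$ in a $(5j,2j)$ frame.
\end{rem}

\subsection{Ergodic Patterns}

In this subsection $\PP$ is ergodic, $0<\beta<1$, $0<\tau\le1$, and
\[
m=\mu(\{\tau\})>0 .
\]
The eigenspace $E(\chi)=\ker(T_\chi-\tau)$ lies in $\ran K$ and has density $m$. For $0<\epsilon<m/2$, let $E_\epsilon(\chi)$ consist of those $f\in E(\chi)$ whose transform is supported in $[-\beta/2+\epsilon,\beta/2-\epsilon]$. The sequences whose transforms are supported in the two discarded intervals form a space of density $2\epsilon<m$. By Proposition~\ref{pro:dim} and ergodicity,
\begin{equation}
E_\epsilon(\chi)\ne\{0\}\quad\text{almost surely}.
\label{eq:shrink}
\end{equation}

For $f\in E(\chi)$, the sequence $g=(\chi-\tau)f$ satisfies $Kg=0$. By Fourier inversion we extend $f$ and $g$ to entire functions with bands $[-\beta/2,\beta/2]$ and $[\beta/2,1-\beta/2]$, respectively. Given $f_1\in E(\chi_1)$ and $f_2\in E(\chi_2)$, the function $F=g_1f_2-f_1g_2$ has band $[0,1]$, and
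\begin{equation}
F(t)=(\chi_1(t)-\chi_2(t))f_1(t)f_2(t),\qquad t\in\Z .
\label{eq:F}
\end{equation}
A function with band $[0,1]$ that vanishes on $\Z$ is zero. Taking $\chi_1=\chi_2$, we see that the meromorphic function
\[
\Theta_\chi=\tau+g/f
\]
does not depend on the nonzero $f\in E(\chi)$. It satisfies $\Theta_{\sigma\chi}(z)=\Theta_\chi(z+1)$. Call $t\in\Z$ {\it active} if $f(t)\ne0$ for some $f\in E(\chi)$. At an active $t$, the function $\Theta_\chi$ is holomorphic and
\begin{equation}
\Theta_\chi(t)=\chi(t).
\label{eq:theta}
\end{equation}

We shall show that $\Theta_\chi$ is periodic. For this we need a form of Szeg\H{o}'s prediction lemma \cite[Lemma~3]{BSW} that tolerates a fixed fraction of unknown samples.

\begin{lem}
\label{lem:predict}
For $0<\epsilon<1/2$ there are $\delta,\kappa>0$ with the following property. Let $\|F\|_{\ell^1}\le1$ and $\hat F=0$ on $(-\epsilon,\epsilon)$. If at most $\delta L$ of $F(t-1),\dots,F(t-L)$ are nonzero, then $|F(t)|\le2e^{-\kappa L}$.
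\end{lem}

\begin{proof}
Let $\Gamma=\{e^{-2\pi i\xi}:\epsilon\le\xi\le1-\epsilon\}$. For any polynomial $R=\sum_jR_jz^j$, Fourier inversion and $|\hat F|\le1$ give
\begin{equation}
\Big|\sum_jR_jF(t-j)\Big|\le\max_\Gamma|R| .
\label{eq:filter}
\end{equation}
Runge's theorem, applied to $1/z$, gives a polynomial $Q$ with $Q(0)=1$ and $|Q|\le1/4$ on $\Gamma$. Let $d$ be its degree. Choose $r>0$ so that $|Q(ze^w)|\le1/2$ for $z\in\Gamma$ and $|w|\le r$. Put $N=\lfloor L/d\rfloor$ and $\partial=z\frac d{dz}$. Cauchy's estimate in $w$ gives
\[
|\partial^{\,l}(Q^N)|\le l!\,r^{-l}2^{-N}\quad\text{on }\Gamma .
\]
Let $J=\{1\le j\le L:F(t-j)\ne0\}$, and take
\[
R=\Big[\prod_{j\in J}(1-\partial/j)\Big](Q^N).
\]
Then $\deg R\le L$, $R_0=1$, and $R_j=0$ for $j\in J$. So the left side of \eqref{eq:filter} is $|F(t)|$. A product of $l$ distinct positive integers is at least $l!$. Expanding $R$, we obtain
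\[
|F(t)|\le2^{-N}\sum_l\binom{|J|}lr^{-l}\le2^{1-L/d}(1+1/r)^{\delta L}.
\]
Define $\delta$ and $\kappa$ by $(1+1/r)^\delta=e^\kappa=2^{1/(2d)}$.
\end{proof}

\begin{thm}
\label{thm:periodic}
Let $\PP$ be ergodic, $0<\beta<1$, $0<\tau\le1$ and $\mu(\{\tau\})>0$. Then there is an integer $q\ge1$ such that, for almost every $\chi$, some $q$-periodic $\gamma\in\{0,1\}^\Z$ satisfies
\[
\gamma f=\chi f\quad\text{for all }f\in E(\chi).
\]
In particular, $\tau$ is an eigenvalue of $T_\gamma$, and $1/\tau\in\mathcal A$.
\end{thm}

\begin{proof}
Fix $0<\epsilon<m/2$, and take $\delta,\kappa$ from Lemma~\ref{lem:predict}. Put
\[
h_\chi(t)=\max\{|f(t)|:f\in E_\epsilon(\chi),\ \|f\|\le1\}.
\]
This equals $\|\Pi_{E_\epsilon(\chi)}e_t\|$ and is a stationary process. Call $t$ {\it weak} for $\chi$ if $0<h_\chi(t)<\eta$, where $\eta>0$ is so small that $0$ is weak with probability less than $\delta/2$.

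By \eqref{eq:shrink} and the ergodic theorem, there are an integer $L_0$ with $2e^{-\kappa L_0}<\eta^2$ and an event $\mathcal G$ of positive probability on which
\begin{itemize}
\item $E_\epsilon(\chi)\ne\{0\}$;
\item for every $L\ge L_0$, at most $\delta L/2$ integers in $[0,L)$ are weak.
\end{itemize}
There are finitely many words of length $L_0$. So, after shrinking $\mathcal G$ to a subevent of positive probability, we may assume that all its members agree on $[0,L_0)$.

We claim that $\Theta_{\chi_1}=\Theta_{\chi_2}$ for all $\chi_1,\chi_2\in\mathcal G$. Let
\[
D=\{t:\chi_1(t)\ne\chi_2(t),\ h_{\chi_1}(t)h_{\chi_2}(t)>0\}.
\]
For unit vectors $f_1\in E_\epsilon(\chi_1)$ and $f_2\in E_\epsilon(\chi_2)$, the function $F$ in \eqref{eq:F} has band $[\epsilon,1-\epsilon]$. Its restriction to $\Z$ is supported on $D$ and has $\ell^1$ norm at most $1$.

We show by induction that every $t\ge0$ in $D$ is weak for $\chi_1$ or $\chi_2$. There is no such $t$ below $L_0$. Let $t\ge L_0$, and assume the statement below $t$. Then $|D\cap[0,t)|\le\delta t$, and Lemma~\ref{lem:predict} with $L=t$ gives
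\begin{equation}
|F(t)|\le2e^{-\kappa t}<\eta^2
\label{eq:decay}
\end{equation}
for every choice of $f_1,f_2$. If $t\in D$, maximizing over $f_1,f_2$ gives $0<h_{\chi_1}(t)h_{\chi_2}(t)<\eta^2$. So $t$ is weak for one of the two patterns, and the induction is complete.

Hence \eqref{eq:decay} holds for all $t\ge L_0$. The series $\sum_tF(t)z^{-t}$ is therefore holomorphic in $e^{-\kappa}<|z|<1$ and continuous up to $|z|=1$, where it vanishes on an arc. By the reflection principle it is zero. So $F$ vanishes on $\Z$, and thus identically. This proves the claim.

By Poincar\'e recurrence, $\PP(\mathcal G\cap\sigma^{-q}\mathcal G)>0$ for some $q\ge1$. On this event, the claim gives $\Theta_\chi(z+q)=\Theta_\chi(z)$. This property is shift-invariant, so it holds almost surely. Put $\gamma(t)=1$ if $\Theta_\chi(t)=1$, and $\gamma(t)=0$ otherwise. By \eqref{eq:theta}, $\gamma=\chi$ at every active $t$, so $\gamma f=\chi f$ on $E(\chi)$. Then $T_\gamma f=\tau f$, and Lemma~\ref{lem:model}(iii) applies.
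\end{proof}

\begin{rem}
If the spectral measure of $\chi-\tau$ vanishes on $[-\beta,\beta]$, then $T_\chi=\tau K$ and every $t$ is active. Theorem~\ref{thm:periodic} then says that $\chi$ is periodic. This is the case of \cite[Thm.~3]{BSW} in which the process is binary and ergodic and the gap surrounds frequency zero. It corresponds to $m=\beta$, whereas Theorem~\ref{thm:periodic} needs only $m>0$.
\end{rem}

The next result is the counterpart of Theorem~\ref{thm:exact}(ii).

\begin{thm}
\label{thm:half}
Let $\PP$ be ergodic, $0<\beta<1$ and $0<\tau\le1$. If $m=\mu(\{\tau\})>\rho/2$, then $\tau$ is rational. Moreover, if $\tau=b/M$ in lowest terms, then $m\le\beta/b$.
\end{thm}

\begin{proof}
Let $\Lambda$ be the set of active $t$ with $\chi(t)=1$. It is stationary. It is almost surely nonempty, because $K\chi f=\tau f\ne0$ for nonzero $f\in E(\chi)$. So it almost surely has a fixed density $\rho_0$, with $0<\rho_0\le\rho$.

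Choose $y$ with $\rho_0/2<y<\min\{m,\rho_0\}$. Form $\Lambda'\subseteq\Lambda$ by keeping each point independently with probability $y/\rho_0$. Then $\Lambda'$ almost surely has density $y$, and $d(\ell^2(\Lambda'))=y<m$. By Proposition~\ref{pro:dim}, with positive probability some nonzero $f\in E(\chi)$ vanishes on $\Lambda'$. For such an $f$, write $\Theta=\Theta_\chi$ and put
\begin{align*}
\Phi&=\Theta+\tau(e^{2\pi iz}-1),\\
U_0&=\Theta f=g+\tau f,\\
U_1&=\Phi f=g+\tau e^{2\pi iz}f .
\end{align*}
The entire functions $U_0$ and $U_1$ have bands $[-\beta/2,1-\beta/2]$ and $[\beta/2,1+\beta/2]$. Therefore
\begin{equation}
W=U_0U_1'-U_0'U_1-2\pi i\tau U_0U_1
\label{eq:W}
\end{equation}
has band $[0,2]$. Also $W=f^2\Psi$, where
\[
\Psi=\Theta\Phi'-\Theta'\Phi-2\pi i\tau\Theta\Phi .
\]

We count the zeros of $W$ on $\Z$. If $t\notin\Lambda$, then $U_0(t)=U_1(t)=\chi(t)f(t)=0$, and \eqref{eq:W} shows that $W$ has a zero of order at least two. If $t\in\Lambda$, then $\Theta(t)=\Phi(t)=1$ and $\Phi'(t)-\Theta'(t)=2\pi i\tau$, so $\Psi(t)=0$. Thus $W$ vanishes on $\Lambda$, and to order at least three on $\Lambda'$. The zeros have lower density at least
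\[
2(1-\rho_0)+\rho_0+2y>2 .
\]
By Proposition~\ref{pro:zeros}, $W\equiv0$. So $\Psi\equiv0$, which means $\Phi/\Theta=\zeta e^{2\pi i\tau z}$ for a constant $\zeta$.

This quotient equals $1$ on $\Lambda$, so $\tau(t-t')\in\Z$ for all $t,t'\in\Lambda$. Hence $\tau=b/M$ is rational, $\Lambda$ lies in one residue class modulo $M$, and $\rho_0\le1/M$. Finally, the positive operator $K1_\Lambda K$ acts as $\tau$ on $E(\chi)$, so it dominates $\tau\Pi_{E(\chi)}$. Taking expected diagonal entries gives $\tau m\le\rho_0\beta\le\beta/M$.
\end{proof}

\section{Eigenvalue Clusters of Systematic Frames}
\label{sec:class}

\subsection{Location and Weight of Clusters}

Consider any sequence of systematic DFT frames, of sizes $(n_j,k_j)$. We say that it has a {\it cluster of weight} $w>0$ at $a\in[1,\infty)$ if, for some $\epsilon_j\to0$, the fraction of the $k_j$ eigenvalues that lie within $\epsilon_j$ of $a$ tends to $w$. We write $\beta_j,\PP_j,\mu_j$ for the objects attached to the $j$th frame. Suppose $(\PP_j,\beta_j)\to(\PP,\beta)$ with $\beta>0$. By \eqref{eq:finite} and Lemma~\ref{lem:model}(i), a cluster satisfies
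\begin{equation}
w\beta\le\mu(\{1/a\}).
\label{eq:atom}
\end{equation}
Conversely, an atom at $1/a$ gives a cluster with equality in \eqref{eq:atom}, if $\epsilon_j\to0$ slowly enough.

Clusters are more common than large multiplicities. Take $n_j$ prime, $\beta_j\to\beta\in(0,1/2)$, and $S=\{0,2,\dots,2k_j-2\}$. The limit law gives probability $2\beta$ to the alternating patterns, for which $T_\chi=K/2$. So there is a cluster at $2$ of weight $2\beta$, which can be close to $1$. Yet Corollary~\ref{cor:exact} excludes any multiplicity above $k_j/2$ once $2\le k_j<n_j/2$. (Here $n_j\to\infty$.)

\begin{thm}
\label{thm:cluster}
Some sequence of systematic DFT frames has a cluster at $a$ if and only if $a\in\mathcal A$. The weight $w$ of a cluster at $a$ satisfies the following bounds.\\
i. If $a$ is irrational, then $w\le1/2$.\\
ii. If $a=M/b$ in lowest terms, then $w\le b/(2b-1)$.\\
iii. If the codeword variances are bounded and $a$ is not an integer, then $w\le1/2$.\\
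In particular, a cluster of weight above $2/3$ is at an integer. The constant $1/2$ in (i) and (iii) cannot be lowered.
\end{thm}

\begin{proof}
For $a=1$ the bounds are trivial, $1\in\mathcal A$, and the frames with $n=k$ have a cluster there. So let $a>1$ and $\tau=1/a$.

Suppose there is a cluster at $a$. By compactness we may assume $(\PP_j,\beta_j)\to(\PP,\beta)$. From \eqref{eq:trace}, $\beta\ge w/a>0$. Also $\beta<1$, since for $\beta=1$ the operator $T_\chi$ is a projection, contrary to \eqref{eq:atom}. Decompose $\PP$ into ergodic laws $\PP_\omega$, with corresponding $\mu_\omega$ and $\rho_\omega$, and put $m_\omega=\mu_\omega(\{\tau\})$. With a bar denoting the average over $\omega$,
\begin{equation}
\overline{m_\omega}\ge w\beta,\qquad\overline{\rho_\omega}=\beta .
\label{eq:avg}
\end{equation}
Some $m_\omega$ is positive, so $a\in\mathcal A$ by Theorem~\ref{thm:periodic}.

(i) Theorem~\ref{thm:half} gives $m_\omega\le\rho_\omega/2$ for every $\omega$. Now use \eqref{eq:avg}.

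(ii) By Theorem~\ref{thm:half}, each component satisfies
\begin{equation}
2m_\omega\le\rho_\omega\quad\text{or}\quad b\,m_\omega\le\beta .
\label{eq:either}
\end{equation}
By Lemma~\ref{lem:model}(ii), also $m_\omega\le\min\{\rho_\omega,\beta\}$. In either case,
\[
(2b-1)m_\omega\le(b-1)\rho_\omega+\beta .
\]
Averaging gives $(2b-1)w\le b$.

(iii) Let $C$ bound the variances. For $0<x<1$, \eqref{eq:finite} and Markov's inequality give $\mu_j([0,x))\le1-\beta_j+Cx$. Letting $j\to\infty$ and then $x\to0$, we get $\mu((0,1])\ge\beta$. By Lemma~\ref{lem:model}(ii), this forces $\rho_\omega\ge\beta$ almost everywhere. So $\rho_\omega=\beta$ almost everywhere, by \eqref{eq:avg}. If $a=M/b$ with $b\ge2$, both alternatives in \eqref{eq:either} now give $m_\omega\le\beta/2$. Irrational $a$ is covered by (i).

The frames of Remark~\ref{rem:sharp} have constant variance and attain $1/2$ in (i) and (iii).

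It remains to produce a cluster at a given $a=q/\nu\in\mathcal A$, $a>1$. Let the matrix defining $a$ have $l$ columns, and let $\gamma$ be the $q$-periodic indicator of its nodes. Then $l<q$, because $l=q$ gives $VV^H=qI$. Put $\beta=l/q$ and $x=\min\{\beta,1-\beta\}$. For $(n,k)=(jq,jl)$, fill the first $xn$ positions according to $\gamma$. This uses at most $k$ data positions and at most $n-k$ parity positions, so it can be completed to a pattern. Along a subsequence the laws converge to some $\PP\ge x\PP_\gamma$. By Lemma~\ref{lem:model}(iv), $\mu(\{1/a\})\ge x/q>0$, so this subsequence has a cluster at $a$.
\end{proof}

\subsection{Evenly Spaced and Random Patterns}

The patterns recommended in \cite{VL12,VL13} spread the data as evenly as possible. We take $S=\{\lceil ln/k\rceil:0\le l<k\}$. When $k$ divides $n$, all eigenvalues of this frame coincide. At an irrational limiting rate, the only cluster left is the one that every pattern has.

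\begin{thm}
\label{thm:none}
Let $n_1<n_2<\cdots$ and $k_j/n_j\to\beta\in(0,1)$. Suppose $\PP_j\to\PP$, where every positive power of the shift is ergodic for $\PP$. Then any cluster is at $a=1$ and has weight at most $2-1/\beta$. The hypothesis holds for evenly spaced patterns if $\beta$ is irrational, and almost surely for uniformly random patterns.
\end{thm}

\begin{proof}
Here $\rho=\beta$. Let $\mu$ have an atom of mass $m$ at $\tau>0$. For $0<\epsilon<m/2$ and a typical $\chi$, take a nonzero $f\in E_\epsilon(\chi)$.

Suppose $\tau<1$. Let $\gamma$ be the $q$-periodic pattern of Theorem~\ref{thm:periodic}, and let $x$ be its density. Then $0<x<1$, because $T_\gamma$ is not a projection. Since $\sigma^q$ is ergodic, $\chi$ has relative density $\beta$ in each residue class modulo $q$. So the set where $\chi\ne\gamma$ has density
\begin{equation}
v=(1-x)\beta+x(1-\beta).
\label{eq:v}
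\end{equation}
Both $f$ and $g=(\chi-\tau)f\ne0$ vanish on this set. Proposition~\ref{pro:zeros} gives $v\le\beta-2\epsilon$ and $v\le1-\beta$, which together contradict \eqref{eq:v}.

Hence $\tau=1$. Then $K\chi f=f$ forces $\chi f=f$, so $f$ vanishes on a set of density $1-\beta$. Proposition~\ref{pro:zeros} gives $1-\beta\le\beta-2\epsilon$. Letting $\epsilon\to m/2$ yields $m\le2\beta-1$, and \eqref{eq:atom} gives the bound on the weight.

For an evenly spaced pattern, $\PP_j$ is the law of the indicator of $\{t:(t\beta_j+\theta)\bmod1<\beta_j\}$, where $\theta$ is uniform on the multiples of $\beta_j$ modulo $1$. If $\beta$ is irrational, the mesh of this grid tends to zero. The limit is then a coding of the rotation by $\beta$, all of whose positive powers are ergodic.

A uniformly random pattern is obtained from a uniform permutation of the positions. The expected frequency of a fixed word tends to its Bernoulli$(\beta)$ probability, and a transposition changes that frequency by $O(1/n_j)$. By Azuma's inequality and the Borel--Cantelli lemma, $\PP_j$ tends almost surely to the Bernoulli law, which is mixing.
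\end{proof}

For $\beta>1/2$, the weight $2-1/\beta$ is accounted for by the $2k-n$ eigenvalues equal to $1$ \cite[Thm.~4]{VL13}.

\subsection{Examples}

Table~\ref{tab} illustrates Theorem~\ref{thm:exact}. The first frame is tight. The second comes from a tight frame by moving one data sample, which lowers the multiplicity by two. The third fills five of the six even positions, and attains the bound of Corollary~\ref{cor:exact} although $5$ does not divide $12$. In the fourth, a regular octagon and a square each supply a double eigenvalue, and \eqref{eq:trace} gives the last one. The fifth is the borderline example of Remark~\ref{rem:sharp}.

\begin{table}[!t]
\caption{Eigenvalues of five systematic DFT frames, with multiplicities in brackets. Data positions are marked $\times$ and parity positions $-$.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Code & Pattern & Eigenvalues\\
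\midrule
$(6,3)$ & $\dat\pty\dat\pty\dat\pty$ & $2\,[3]$\\
$(10,5)$ & $\dat\dat\dat\pty\dat\pty\dat\pty\pty\pty$ & $1.02,\ 2\,[3],\ 64.4$\\
$(12,5)$ & $\dat\pty\dat\pty\dat\pty\dat\pty\dat\pty\pty\pty$ & $2\,[4],\ 12$\\
$(8,5)$ & $\dat\dat\dat\pty\dat\pty\dat\pty$ & $1\,[2],\ 2\,[2],\ 8$\\
$(15,6)$ & $\dat\dat\pty\pty\pty$, three times & $1.38\,[3],\ 13.1\,[3]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

The integrality that governs tight systematic DFT frames appears as soon as more than half of the eigenvalues coincide. For frames of bounded codeword variance, it persists when those eigenvalues merely converge to a common value. A cluster of any positive weight comes from a periodic pattern, and the possible locations are exactly the algebraic numbers in $\mathcal A$.

We have not determined whether the bound $b/(2b-1)$ of Theorem~\ref{thm:cluster}(ii) is attained for $b\ge2$. Without a bound on the variance, the exact weight above which a cluster must be at an integer is therefore known only to lie between $1/2$ and $2/3$.

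\end{document}
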